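# DOUBLY SPARSE TRANSFORM LEARNING AT A GEOMETRIC RATE WITH SUBQUADRATIC COST PER SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ravishankar and Bresler gave a convex formulation for learning a doubly sparse $n\times n$ transform from $N$ signals. Their algorithm has error $O(1/k^2)$ after $k$ iterations, each costing $O(n^2N)$. We give a randomized algorithm for the same problem that reduces the error to $2^{-k}$ times the initial objective in $\tilde O(k(n^{1.8}N+n^{5.25}\sqrt N))$ arithmetic operations. The bound involves no condition number and does not require a unique solution. The known bounds for high-accuracy solvers of tall problems have leading term $n^3N$ at these dimensions. Our leading term is smaller even than the number of nonzeros in the underlying regression matrix. The result uses fast matrix multiplication. With schoolbook multiplication, the bound is $\tilde O(k(n^2N+n^{6.5}\sqrt N))$.

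***Index Terms*—** Sparse representations, Convex learning, Interior point methods

## 1. INTRODUCTION

Many signals become nearly sparse under a suitable linear transform, and fitting the transform to data can make them sparser. Ravishankar and Bresler [1] studied transforms $(I+A)\Phi$, where $\Phi$ is fixed and $A$ is sparse and nearly skew-symmetric. They posed the learning of $A$ as a convex problem. Their main result [1, Theorem 1] concerns DOSLIST, a version of FISTA [2] with two step sizes. Its objective error after $k$ iterations is at most $2C/(k+1)^2$, where $C$ is a weighted squared distance to a solution. An iteration costs $O(n^2N)$.

Later work on first-order methods gives linear rates, either locally [3] or with restarts [4], but these rates depend on the conditioning of the data. Variance reduction [5], faster methods on the $\ell_1$ ball [6], and sparsification [7] have costs that grow polynomially in the inverse accuracy.

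Interior point methods avoid both drawbacks. The learning problem is a regression with $d\approx n^2$ unknowns and $m\approx nN$ loss terms, and its matrix has about $n^2N$ nonzeros. Up to logarithms, general solvers cost about $m^{2.38}$ [8]. Tall linear programs can be solved in time $\sqrt d\,(\mathrm{nnz}+d^2)$ [9] or $md+\mathrm{poly}(d)$ [10, 11], and the latter bound extends to general convex losses [12]. All these tall bounds have leading term $n^3N$ here.

In this work, we obtain geometric convergence with leading term $n^{1.8}N$. To our knowledge, this is the first high-accuracy bound for the problem that is below $n^2N$. No solver that reads the regression matrix explicitly can attain it.

Our method builds on the stochastic central path and the $\cosh$ potential of [13]. From [14, 11] we take the sampling of a Newton step by magnitudes and leverage scores, the correction of the resulting infeasibility, and the use of sketches for sampling. We estimate leverage scores as in [15] and locate large entries by hashing and bit tests as in [16].

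The new ingredient is that all rows of $A$ sample the *same* training signals, so most of the work becomes dense matrix products. Only unusually large entries of the Newton step are handled individually. They can be found from coarse sketches, which are also built by matrix products. A feedback rule that acts separately on each entry keeps the iterates centered despite the dependence between rows.

## 2. TRANSFORM LEARNING

### 2.1. Problem Formulations

Let $Z\in\mathbb R^{n\times N}$ hold the training signals after $\Phi$ is applied, with $N\ge n\ge2$. The problem of [1] is

$$\text{(P1)}\quad \min_{A,X}\ F(A,X)=\|(I+A)Z-X\|_F^2+\frac\eta4\|A+A^T\|_F^2+\mu\|A\|_1+\xi\|X\|_1,$$

where $A$ has zero diagonal, $\eta,\xi\ge0$ and $\mu>0$. For fixed $A$, the best $X$ is the soft-thresholded matrix $S_{\xi/2}(Z+AZ)$. Let $F^*$ be the optimal value and let $F_0=F(0,S_{\xi/2}(Z))$. We assume $F_0>0$, since otherwise $A=0$ is optimal.

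We eliminate $X$ using

$$\min_t\ \{(w-t)^2+\xi|t|\}=\max_{|y|\le1}\ \{\xi yw-\xi^2y^2/4\}.\tag{1}$$

Put $M=N+n$, $m=nM$ and $V=[\xi Z,\ \mu I]$. Let $x$ list the off-diagonal entries of $A$, with one block for each row. For $e=(i,j)$, write entry $e$ of $AV+[\xi Z,\ 0]$ as $u_e(x)=a_e^Tx+u_e(0)$. The vector $a_e$ is supported on block $i$, where it equals column $j$ of $V$ with coordinate $i$ deleted. We identify such vectors with their block. Then (P1) becomes

$$\min_x\ \varphi(x)=\tfrac12x^TQx+\sum_e\max_{|y|\le1}\big(y\,u_e(x)-\tfrac12c_ey^2\big).\tag{2}$$

Here $Q\succeq0$ represents the $\eta$ term, $c_e=\xi^2/2$ for $j\le N$, and $c_e=0$ otherwise.

### 2.2. Algorithms and Properties

**Notation.** The algorithm maintains $x$, dual variables $y_e\in(-1,1)$, and a parameter $\tau>0$. With $\psi(y)=-\log(1-y^2)$, define

$$\rho_e=u_e(x)-c_ey_e-\tau\psi'(y_e),\qquad \sigma_e(t)=\sqrt{tc_e+t^2\psi''(y_e)},\qquad w_e=\frac{\rho_e}{\sigma_e(\tau)}.$$

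Thus $w_e$ measures how far entry $e$ is from the central path.

Steps are grouped into epochs, and $\bar\tau$ is the value of $\tau$ at the start of the current epoch. Put

$$\sigma_e=\sigma_e(\bar\tau),\qquad g_e=a_e/\sigma_e,\qquad p_e=\bar\tau\psi'(y_e)/\sigma_e,$$

$$G_i=\sum_{e\in\text{row }i}g_eg_e^T,\qquad H=Q/\bar\tau+\mathrm{diag}(G_1,\dots,G_n),$$

$$q=\sum_ep_eg_e,\qquad r=\frac1{\bar\tau}\Big(Qx+\sum_ey_ea_e\Big).$$

Each $G_i$ is invertible because $V$ has full row rank. The leverage score of an entry $e$ in row $i$ is $\ell_e=g_e^TG_i^{-1}g_e$. We write $\|v\|_H^2=v^THv$.

Given an integer $k\ge1$ and a failure probability $\gamma\in(0,1)$, set

$$L=\lceil C_0\log(mk/\gamma)\rceil,\quad K=L^4,\quad \alpha=L^{-3},\quad \beta=\alpha/\sqrt m,\quad T_0=\lceil\sqrt{m/b}\,\rceil.$$

Here $C_0$ is a large absolute constant, and $b$ is either $1$ or $\lceil\sqrt n\rceil$. The notation $\tilde O$ hides powers of $L$.

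**Sampling.** A *call* for row $i$ is a triple $(h,\nu,s)$ with $h\in\mathbb R^{n-1}$, $\nu>0$, and $s$ a positive integer. Write $v_e=g_e^Th$ for the entries of that row. The call is *valid* if $\sum_ev_e^2\le\nu^2$. An entry is *heavy* if $v_e^2>b\nu^2/M$. A valid call runs the following independent trials:

- $sb$ *uniform trials*, each returning a uniformly random entry of the row;
- $32Ls$ *heavy trials*, each returning a given heavy entry $e$ with probability $v_e^2/(32L\nu^2)$, and nothing with the remaining probability.

The expected number of times that $e$ is returned is

$$\frac{sb}M+\frac{sv_e^2}{\nu^2}1_{\{e\text{ heavy}\}}\ \ge\ s\max\Big(\frac bM,\frac{v_e^2}{\nu^2}\Big).\tag{3}$$

Calls are made in rounds, with one call per row. Within a round, the uniform trials of all rows read prefixes of one common sequence of independent random columns. Trials are therefore independent within a row, but not across rows. For a batch of rounds, $\chi_e$ is the total number of times $e$ is returned. Its expectation $\lambda_e$ is computed from (3).

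**DOSLIP Algorithm.** Fig. 1 presents the method. Each step moves $x$ in an approximate Newton direction and updates a random subset of the dual variables. The term containing $\mathrm{sign}(\rho_e)$ pulls entry $e$ toward the central path.

> **Initialization:** $x=0$, $y=0$, $\tau=\bar\tau=L^4F_0$, and $\hat G_i=G_i$ for all $i$.
>
> **While** $5m\tau>2^{-k}F_0$, perform the following step $T_0$ times, and then reset $\bar\tau=\tau$.
>
> 1. For each row, factor $\hat G_i=R_i^TR_i$ and draw $L$ independent uniform sign vectors $\epsilon$. The *leverage calls* of the row are $(R_i^{-1}\epsilon,\sqrt{2n},8Kn)$.
> 2. Run the leverage calls as a batch. Set $\hat G_i=\sum_{e\in\text{row }i}(\chi_e/\lambda_e)g_eg_e^T$.
> 3. Compute $\Delta=-\big(Q/\bar\tau+\mathrm{diag}(\hat G_i)\big)^{-1}(r+\beta q)$. For its blocks $\Delta_i$, set
> $$\nu_i^2=2\Delta_i^T\hat G_i\Delta_i+\beta^2M,\qquad s_i=\lceil4K(1+\nu_i\sqrt{M/b})\rceil.$$
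> 4. Run a fresh batch consisting of the leverage calls and the *step calls* $(\Delta_i,\nu_i,s_i)$. Define
> $$\delta_e=g_e^T\Delta+\beta p_e,\qquad \kappa_e=|g_e^T\Delta|+\beta,\qquad \zeta_e=\frac{\chi_e}{\lambda_e}\Big(\delta_e+\frac{\kappa_e}8\,\mathrm{sign}(\rho_e)\Big).$$
> Evaluate these only where $\chi_e>0$.
> 5. Set $x\leftarrow x+\Delta$, $\ y_e\leftarrow y_e+\bar\tau\zeta_e/\sigma_e$, and $\tau\leftarrow\tau-\beta\bar\tau$.
>
> **Output:** the matrix $\hat A$ given by $x$, and $\hat X=S_{\xi/2}(Z+\hat AZ)$.

**Fig. 1.** DOubly Sparse Learning by Interior Points (DOSLIP) for Problem (P1).

**Convergence of DOSLIP.** We count exact real arithmetic operations, square roots, comparisons and uniform random draws at unit cost.

**Theorem 1.** *For every instance of (P1), with probability at least $1-\gamma$, DOSLIP returns $(\hat A,\hat X)$ satisfying*

$$F(\hat A,\hat X)-F^*\le2^{-k}F_0\tag{4}$$

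*within the following number of operations:*

*(a) $\tilde O\big(k(n^{1.8}N+n^{5.25}\sqrt N)\big)$, with $b=\lceil\sqrt n\rceil$ and fast matrix multiplication;*

*(b) $\tilde O\big(k(n^2N+n^{6.5}\sqrt N)\big)$, with $b=1$ and schoolbook multiplication.*

*The hidden factors do not depend on $Z$, $\eta$, $\mu$ or $\xi$.*

For example, if $n^7\le N\le n^{O(1)}$, then any inverse-polynomial accuracy costs $o(n^2N)$ operations in total. This is less than one schoolbook iteration of DOSLIST.

### 2.3. Proof of Theorem 1

We use four published results. In (T1) and (T3), $0<t<1$.

- **(T1)** [17, Theorem 1.1] Suppose independent positive semidefinite $p\times p$ matrices have norms at most $1/K$ and expected sum $I$. Their sum is within $t$ of $I$ in spectral norm, except with probability $2pe^{-Kt^2/3}$.
- **(T2)** [17, Theorem 1.6] Suppose independent mean-zero vectors in $\mathbb R^p$ have norms at most $R$ and total second moment at most $v$. Their sum has norm at most $t$, except with probability $(p+1)\exp(-t^2/(2v+2Rt/3))$.
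- **(T3)** [18] If $S$ has $K$ rows of independent uniform signs and $v$ is fixed, then $\|Sv\|^2/K$ lies within a factor $1\pm t$ of $\|v\|^2$, except with probability $2e^{-Kt^2/12}$.
- **(T4)** [19, 20] Products of $p\times p$ matrices, and hence positive definite $p\times p$ systems, cost $O(p^{2.375})$. The product of an $n\times\lceil\sqrt n\rceil$ and a $\lceil\sqrt n\rceil\times n$ matrix costs $O(n^{2.05})$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so we may take $L$ large relative to them. An epoch multiplies $\tau$ by $1-T_0\beta$, where $\alpha/\sqrt b\le T_0\beta\le2\alpha$. Hence there are $\tilde O(k\sqrt b)$ epochs and $T=\tilde O(k\sqrt m)$ steps, and always $\tau/\bar\tau=1+O(\alpha)$.

Call an event *likely* if it fails with probability $e^{-\Omega(L)}$. We use $\mathrm{poly}(m,k,L)$ likely events. For large $C_0$, they all hold with probability at least $1-\gamma$.

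We will repeatedly use

$$\psi'(y)=\frac1{1-y}-\frac1{1+y},\qquad \psi''(y)=\frac1{(1-y)^2}+\frac1{(1+y)^2}.$$

These formulas give $|p_e|\le1$ and $\bar\tau/\sigma_e\le\min(1-y_e,1+y_e)$, and hence the following stability property.

**(S)** Adding $\bar\tau\zeta/\sigma_e$ to $y_e$, with $|\zeta|\le1/2$, multiplies each of $1-y_e$, $1+y_e$, $\psi''(y_e)^{-1/2}$ and $1/\sigma_e(t)$ by a factor in $[1-|\zeta|,1+|\zeta|]$. Also, $t'/t\le\sigma_e(t')/\sigma_e(t)\le1$ for $0<t'\le t$.

**Objective error.** We first show that approximate centrality suffices.

**Lemma 1.** *If $\bar\tau=\tau$, $\|r\|_{H^{-1}}\le\alpha$, and $|w_e|\le1/L$ for all $e$, then $\varphi(x)-F^*\le5m\tau$.*

*Proof.* Put $\Delta=-H^{-1}r$ and $y_e'=y_e+\tau g_e^T\Delta/\sigma_e$. Since $|g_e^T\Delta|\le\|\Delta\|_H\le\alpha$, property (S) gives $0<1\pm y'_e\le2(1\pm y_e)$. Therefore

$$\mathcal L(z)=\tfrac12z^TQz+\sum_e\big(y_e'u_e(z)-\tfrac12c_ey_e'^2\big)\le\varphi(z)\quad\text{for all }z.$$

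The gradient of $\mathcal L$ at $x+\Delta$ is $\tau(r+H\Delta)=0$. It follows that

$$F^*\ge\mathcal L(x+\Delta)=\mathcal L(x)-\tfrac12\Delta^TQ\Delta\ge\mathcal L(x)-\tau/2.$$

Dropping the subscript $e$, one entry contributes

$$\max_{|t|\le1}\ \big\{(t-y')(u-cy')-\tfrac12c(t-y')^2\big\}\tag{5}$$

to $\varphi(x)-\mathcal L(x)$. We have $u-cy'=\tau\psi'(y)+\rho-c(y'-y)$. Since $c\tau\le\sigma^2$,

$$|\rho-c(y'-y)|\le(1/L+\alpha)\sigma\le\sqrt{\tau c}+\frac\tau{1-y}+\frac\tau{1+y}.$$

Thus, for some $|\theta|\le1$,

$$u-cy'=\theta\sqrt{\tau c}+\frac{\tau(1+\theta)}{1-y}-\frac{\tau(1-\theta)}{1+y}.$$

In (5), the first of these terms and the quadratic together contribute at most $\tau/2$. The other two contribute at most $2\tau(1+\theta)$ and $2\tau(1-\theta)$. So (5) is at most $4.5\tau$. Summing over entries proves the lemma. ∎

**Following the path.** The next lemma treats the trials exactly as specified in Section 2.2. We implement them afterwards.

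**Lemma 2.** *It is likely that all calls are valid and that, before every step and at termination,*

$$\max_e|w_e|\le1/L,\qquad \|r\|_{H^{-1}}\le\alpha,\qquad \tfrac12G_i\preceq\hat G_i\preceq2G_i\ \ \forall i.\tag{6}$$

*On the same event, every step satisfies*

$$\|\kappa\|_2\le4\alpha,\qquad \sum_i\nu_i^2=O(\alpha^2),\tag{7}$$

*and, for every entry $e$ and every interval $\mathcal I$ of steps,*

$$\sum_{\mathcal I}|\zeta_e|\le4\sum_{\mathcal I}\kappa_e+2\alpha.\tag{8}$$

*Proof.* Initially $r=0$, and each loss term of (2) is at most $F_0$. Such a term equals $u^2/(2c)$ if $|u|<c$, and is at least $|u|/2$ otherwise. Hence $u_e(0)^2\le2c_eF_0+4F_0^2$. Since $\sigma_e^2=\tau c_e+2\tau^2$, we get $|w_e|\le\sqrt2L^{-2}$. So (6) holds initially.

We stop the process at the first failure of any event below. Consider a step that begins with (6).

*The Hessian estimate.* A leverage call is valid because $h^TG_ih\le2\|\epsilon\|^2\le2n$. For this call, $\mathbb Ev_e^2=g_e^T\hat G_i^{-1}g_e\ge\ell_e/2$ and $\mathbb Ev_e^4\le3(\mathbb Ev_e^2)^2$. By the Paley–Zygmund inequality, $v_e^2\ge\ell_e/4$ with probability at least $1/12$. It is likely that this occurs for at least one of the $L$ sign vectors. Then (3) gives, in both batches,

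$$\lambda_e\ge K\ell_e.\tag{9}$$

Apply (T1) within row $i$, after conjugating by $G_i^{-1/2}$. It is likely that the new estimate satisfies

$$(1-1/L)G_i\preceq\hat G_i\preceq(1+1/L)G_i.\tag{10}$$

*The direction.* Since $\sum_eg_eg_e^T\preceq H$, any coefficients $t_e$ satisfy

$$\Big\|\sum_et_eg_e\Big\|_{H^{-1}}\le\|t\|_2.\tag{11}$$

In particular, $\|r+\beta q\|_{H^{-1}}\le2\alpha$. By (10),

$$\|\Delta\|_H\le3\alpha,\qquad \|r+\beta q+H\Delta\|_{H^{-1}}=O(\alpha/L).\tag{12}$$

This gives (7). By (10), the step calls are valid and $\sum_{e\in\text{row }i}\kappa_e^2\le4\nu_i^2$.

Since $\beta^2/\nu_i^2\le b/M$, inequality (3) gives both $\lambda_e\ge s_i\kappa_e^2/(4\nu_i^2)$ and $\lambda_e\ge s_ib/M$ in the second batch. The first bound, and the geometric mean of the two, yield

$$\lambda_e\ge K\kappa_e^2/\nu_i^2,\qquad \lambda_e\ge K\kappa_e.\tag{13}$$

Expectations below are conditional on everything before the second batch.

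*The jumps.* The count $\chi_e$ is a sum of independent indicators, so $\mathbb E\exp(t\chi_e)\le\exp(2t\lambda_e)$ for $0\le t\le1$. By (13), we may take $t=K\kappa_e/\lambda_e$. Summing from any fixed starting step, we find that

$$\exp\Big(K\sum(\kappa_e\chi_e/\lambda_e-2\kappa_e)\Big)$$

is a supermartingale. At any fixed later step, it exceeds $e^L$ with probability at most $e^{-L}$. Since $|\zeta_e|\le2\kappa_e\chi_e/\lambda_e$ and $L/K=\alpha$, inequality (8) is likely. For a single step, this also gives

$$\Pr(|\zeta_e|>18\alpha)\le e^{-L}.\tag{14}$$

By (S), the step therefore changes each $G_i$, and $H$, by a spectral factor $1+O(\alpha)$. Resetting $\bar\tau$ does the same, and rescales $r$ by $1+O(\alpha)$. Together with (10), this preserves the third part of (6).

*The residual.* The new residual is

$$r^+=(r+\beta q+H\Delta)+\frac18\sum_e\kappa_e\,\mathrm{sign}(\rho_e)g_e+\sum_e(\zeta_e-\mathbb E\zeta_e)g_e.$$

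By (7), (11) and (12), the first two terms have total $H^{-1}$-norm at most $\alpha/2+O(\alpha/L)$.

We bound the last term one row at a time. A trial returning $e$ contributes, before centering, a vector whose $G_i^{-1}$-norm is at most

$$2\kappa_e\sqrt{\ell_e}/\lambda_e\le2\nu_i/K,$$

by (9) and (13). The total second moment in the row is at most $\sum_e4\kappa_e^2\ell_e/\lambda_e\le16\nu_i^2/K$. By (T2), it is likely that the centered sum for row $i$ has $G_i^{-1}$-norm at most $\nu_i/L$.

Since $H\succeq\mathrm{diag}(G_i)$, the last term has $H^{-1}$-norm at most $(\sum_i\nu_i^2)^{1/2}/L=O(\alpha/L)$. This uses no independence between rows. The second part of (6) is preserved, even after the change of metric.

*Centrality.* Fix an entry and drop its subscript. Suppose $|\zeta|\le18\alpha$. By (S) and the mean value theorem,

$$\rho^+=\rho+\sigma\delta-c(y^+-y)-\tau^+\big(\psi'(y^+)-\psi'(y)\big)=\rho+\sigma\big(\delta-\zeta(1+O(\alpha))\big).$$

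The denominator of $w$ equals $\sigma(1+O(\alpha))$, and the step multiplies it by $1+O(|\zeta|+\beta)$. Using $|w|\le1/L$ and $|\delta|,\beta\le\kappa$, we obtain

$$w^+-w=\delta-\zeta+O\big((\kappa+|\zeta|)/L\big).\tag{15}$$

Let $D=w^+-w$ if $|\zeta|\le18\alpha$, and let $D=0$ otherwise. We have $\mathbb E|\zeta|\le2\kappa$ and $\mathbb E\zeta^2\le4\kappa^2(1+1/\lambda)\le1$. By (14) and Cauchy–Schwarz, the discarded event contributes at most $2e^{-L/2}\le\beta/L$ to $\mathbb E|\delta-\zeta|$. Thus (15) gives

$$\mathbb ED=-\frac\kappa8\,\mathrm{sign}(w)+O(\kappa/L),\qquad |D|=O(\alpha),\qquad \mathbb ED^2=O(\alpha\kappa).$$

Since $L^2|D|=O(1/L)$, Taylor's theorem yields

$$\mathbb E\cosh(L^2(w+D))-\cosh(L^2w)\le L^2\kappa\Big(-\tfrac18|\sinh(L^2w)|+O(1/L)\cosh(L^2w)\Big)\le1.$$

The last inequality uses $\cosh t\le1+|\sinh t|$ and $\kappa\le4\alpha$.

Resetting $\bar\tau$ does not change $w$. Let $\tilde w$ be the initial $w$ plus all increments $D$ up to and including the step at which the process stops. Then $\mathbb E\cosh(L^2\tilde w)\le T+3$. If the first failure is $|w|>1/L$, then $\tilde w=w$. By Markov's inequality, this has probability at most $2(T+3)e^{-L}$. A union bound completes the proof. ∎

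**Implementing the heavy trials.** Let $\mathcal M_b\ge n^2$ be the cost of multiplying an $n\times b$ matrix by a $b\times n$ matrix.

**Lemma 3.** *There is an implementation of the heavy trials that can be coupled to the specified process so that the two likely agree throughout. On this event and that of Lemma 2, each trial costs $\tilde O(n)$, and maintenance costs $\tilde O(M\mathcal M_b/b)$ per epoch.*

*Proof.* Store scales $\hat\sigma_e$. Set $\hat\sigma_e=\sigma_e$ at the start of each epoch, and again whenever $\hat\sigma_e/\sigma_e$ leaves $[1/2,2]$.

Let $P$ be the power of two in $[LM/b,\,2LM/b)$. Draw $L$ independent, fully random hash maps from the $M$ columns to $P$ buckets. For each map, place the buckets at the leaves of a complete binary tree. We use two kinds of column sets:

- for each node, all columns in the buckets below it;
- for each bucket and bit position, the columns in that bucket whose index has that bit equal to $1$.

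Draw a $K\times M$ sign matrix $S$, with columns $S_j$. For each row $i$ and each such set $J$, store

$$C_{i,J}=K^{-1/2}\sum_{j\in J}S_j\,a_{(i,j)}^T/\hat\sigma_{(i,j)}.$$

*A trial.* Fix a valid call that is independent of $S$ and of the hash maps. Index its entries by column, and put $\hat v_j=a_{(i,j)}^Th/\hat\sigma_{(i,j)}$. Call $\sum_{j\in J}\hat v_j^2$ the mass of $J$. By (T3), it is likely that every estimate $\|C_{i,J}h\|^2$ is within a factor $1\pm1/L$ of the mass. Computing one estimate costs $\tilde O(n)$.

We have $\hat v_j^2\ge v_j^2/4$ and $\|\hat v\|^2\le4\nu^2$. If $j$ is heavy, the expected mass of the other columns in its bucket is therefore at most $\|\hat v\|^2/P\le16\hat v_j^2/L$. By Markov's inequality, $j$ carries at least $3/4$ of its bucket's mass with probability at least $1/2$. It is likely that each heavy $j$ does so for at least one hash map. Call the call *good* if this holds and all mass estimates are accurate.

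To run a trial, choose a hash map uniformly. Walk down its tree, choosing children in proportion to their estimated masses. At the bucket reached, form an index by setting each bit to $1$ exactly when the corresponding subset has more than half of the bucket's estimated mass. Propose this index if it belongs to the bucket. Return nothing if it does not, or if the walk meets only zero masses.

In a good call, a column carrying $3/4$ of its bucket's mass is decoded correctly. The depth is at most $L/10$, so each bucket is reached with at least half of its mass-proportional probability. A heavy $j$ is therefore proposed with probability

$$\pi_j\ge\frac{\hat v_j^2}{2L\|\hat v\|^2}\ge\frac{v_j^2}{32L\nu^2}.$$

Given a proposal $j$, compute $v_j$. Compute $\pi_j$ exactly by following the $L$ paths to the buckets of $j$ and decoding each. If $j$ is heavy, accept it with probability $\min\{1,v_j^2/(32L\nu^2\pi_j)\}$. Otherwise return nothing. The trial costs $\tilde O(n)$, and in a good call it has exactly the specified law.

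To handle adaptivity, run the specified process independently of $S$ and of the hash maps. Its calls and stored scales are then independent of them, so all its calls are likely good. The implementation can be coupled to agree with this process until the first call that is not good.

*Maintenance.* At the start of an epoch, rebuild all sketches. Split every bucket and bit subset into pieces of at most $b$ columns. There are $\tilde O(M/b)$ pieces. For one piece and one row of $S$, the contributions to all $n$ rows form a single $n\times b$ by $b\times n$ product, with its diagonal discarded. Internal nodes are obtained by addition. The total cost is $\tilde O(M\mathcal M_b/b)$.

Within an epoch, changing one $\hat\sigma_e$ costs $\tilde O(n)$. By (S), each change requires $\sum|\zeta_e|\ge1/2$ since the previous change or rebuild. Let $W_e$ be the sum of $\kappa_e$ over the epoch. By (8), entry $e$ has at most $8W_e+4\alpha$ changes, and none unless $W_e\ge1/10$. It therefore has $O(W_e^2)$ changes.

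By (7), $\|W\|_2\le4\alpha T_0$. So there are $O(m/b)$ changes in the epoch, costing $\tilde O(n^2M/b)$ in total. ∎

**Completion of the proof.** Lemmas 1–3 and the stopping rule give (4). It remains to count operations. We maintain $q$ and $r$ explicitly.

*Epochs.* Recomputing the scales and $q$, and rescaling $r$, costs no more than the bound in Lemma 3. The same is true of forming $\hat X$ and the initial $G_i$, which are principal submatrices of one weighted Gram matrix of $V$. Over all epochs, these tasks and the sketch maintenance cost $\tilde O(kM\mathcal M_b/\sqrt b)$.

*Sampled entries.* An entry sampled in line 4 needs the inner products of $a_e$ with $x$, $\Delta$, and the $L$ leverage vectors of its row. These determine $\rho_e$, $\lambda_e$ and $\zeta_e$. It then adds a multiple of $a_e$ to each of $q$ and $r$. If an entry occurs several times, we assign its update to one occurrence. Handled individually, an entry costs $\tilde O(n)$.

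*Heavy trials of step calls.* By (7) and Cauchy–Schwarz, $\sum_is_i=\tilde O(n+\sqrt{m/b})$. These trials therefore cost $\tilde O(n^2+n\sqrt{m/b})$ per step.

*Uniform trials of step calls.* If $b=1$, the same bound applies. Otherwise, round each prefix length $s_ib$ up to a power of two, and group the rows by the rounded length. There are $O(L)$ groups. By (7), a group of $t$ rows with length $J$ satisfies

$$tJ^2\le4\sum_i(s_ib)^2=\tilde O(nb^2+Mb).$$

These rows use the same columns of $V$. Their inner products thus form $O(L)$ products of a $t\times n$ matrix by an $n\times J$ matrix. Their updates to $q$ and $r$ are products of a $t\times J$ matrix by a $J\times n$ matrix, with zero coefficients in unused positions.

Cutting into $t\times t$ blocks and using (T4), each product costs

$$O\big(n(J+t)t^{0.375}\big)=O\big(nJ\sqrt t+n^{2.5}\big).$$

So these trials cost $\tilde O(n\sqrt{Mb}+n^{2.5})$ per step.

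*Remaining work.* The leverage calls run $\tilde O(n^2b)$ trials per step. Running them, and forming and factoring the $\hat G_i$, costs $\tilde O(n^4b)$. The linear system costs $O(n^{4.75})$ by (T4), or $O(n^6)$ by elimination.

There are $\tilde O(k\sqrt{nM})$ steps, and $M\le2N$. Table 1 collects the totals, which prove (a) and (b). ∎

| Task | (a) $b=\lceil\sqrt n\rceil$ | (b) $b=1$ |
|---|---|---|
| Epochs and sketch maintenance | $n^{1.8}N$ | $n^2N$ |
| Heavy trials of step calls | $n^{1.75}N$ | $n^2N$ |
| Uniform trials of step calls | $n^{1.75}N$ | $n^2N$ |
| Remaining work and lower-order terms | $n^{5.25}\sqrt N$ | $n^{6.5}\sqrt N$ |

**Table 1.** Operation counts, omitting a factor $\tilde O(k)$.

## 3. COMPARISONS

**DOSLIST.** No sharper analysis of DOSLIST could give a guarantee like (4), however large $N$ is.

**Proposition 1.** *Fix $N\ge n\ge2$ and $k\ge1$. Let $Z$ be the all-ones matrix, $\eta=0$, $\xi=1/(32k^2)$ and $\mu=\xi/8$. Run DOSLIST from $A^0=0$, with any constants $L_A,L_X$ satisfying [1, Eq. (1)]. Then $F(A^t,X^t)-F^*\ge F_0/2$ for all $t\le k$.*

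*Proof.* We have $F_0\le nN\xi$. Perturbing all off-diagonal entries of one row equally in [1, Eq. (1)] shows that $L_A\ge2(n-1)N$.

Use the squared norm $L_A\|A\|_F^2+L_X\|X\|_F^2$. By [2, Lemma 2.3], a proximal gradient step from $z'$ to $z^+$ satisfies

$$F(z^+)+\tfrac12\|z^+-z\|^2\le F(z)+\tfrac12\|z'-z\|^2$$

for every feasible $z$. Take $z$ to be the previous iterate. The momentum coefficients lie in $[0,1]$, so the objective plus half the squared step length never exceeds $F_0$. Hence each step changes $A$ by at most $\sqrt{2F_0/L_A}\le\sqrt{2\xi}$ in Frobenius norm.

For $t\le k$, this gives $\|A^t\|_1\le n\|A^t\|_F\le n/4$. Taking $y=1$ in (1) yields $F(A^t,X^t)\ge nN\xi(3-\xi)/4$. On the other hand, setting $X=0$ and every off-diagonal entry of $A$ to $-1/(n-1)$ gives $F^*\le n\xi/8$. The claim follows. ∎

**Other losses.** The proof of Theorem 1 uses only the form (2), with $Q\succeq0$, $V$ of full row rank, and $c_e\ge0$ depending only on the column. The offsets $u_e(0)$ are arbitrary, and the zero diagonal is inessential. The theorem therefore covers the signal-dependent weights $\xi_j$ used in the experiments of [1].

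It also covers $n$ simultaneous $\ell_1$ regressions, $\min_A\|AV-U\|_1$. Solving the rows separately by [11] has leading term $n^2N$, so the term $n^{1.8}N$ is an improvement even when the rows are uncoupled.

**Scope.** The result is asymptotic and concerns large training sets and high accuracy.

- Bound (a) improves on $n^3N$ per halving of the error when $N\gg n^{4.5}$.
- Up to logarithms, a halving costs at most one schoolbook DOSLIST iteration when $N\ge n^{6.5}$ in (a), or $N\ge n^9$ in (b).
- If DOSLIST also uses (T4), its iterations cost $O(n^{1.375}N)$. For large $N$, a halving in (a) then costs about $n^{0.43}$ such iterations.
- At coarse accuracy, sparsification [7] or first-order methods can be cheaper.

We do not analyze rounding errors, and we make no claim about speed at the problem sizes used in [1].

## 4. CONCLUSIONS

We showed that convex doubly sparse transform learning can be solved at a geometric rate that is independent of the data and the weights. For large training sets, each halving of the error costs $\tilde O(n^{1.8})$ operations per signal. This improves on the $O(1/k^2)$ guarantee of [1] and on the known high-accuracy bounds for tall problems. It remains open whether the cost can be lowered to that of a single fast matrix product, and whether a comparable bound holds when $N$ is close to $n$.
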